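# On Attaining the Generalization and Privacy Guarantees of the Exact Gibbs Algorithm Without Verifying Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For losses in $[0,1]$, the Gibbs algorithm with inverse temperature $\gamma$ and $n$ samples has generalization error at most $\gamma/(2n)$ and is $2\gamma/n$-differentially private. Both facts concern an exact sample, whereas implementations run a Markov chain whose convergence cannot be checked. We construct a polynomial-time algorithm that has both guarantees on every instance, up to a factor arbitrarily close to one and an additive $\delta$. It returns a nearly exact Gibbs sample whenever the Metropolis chains along the cooling path mix rapidly. For meta learning with $m$ tasks, it attains the rate $\gamma/(mn)$ on the training tasks and $\gamma/m+\gamma/n$ on new tasks. We also prove two oracle lower bounds. They show that polynomial dependence on $1/\delta$ is necessary, and that mixing along the cooling path cannot be replaced by convergence of the final chain.

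## I. Introduction

The Gibbs algorithm is a standard model of randomized training, and one of the few whose generalization error is known exactly [2]. Bu, Tetali, Aminian, Rodrigues and Wornell [1] extended this analysis to meta learning and derived bounds of order $\gamma/(mn)$ and $\gamma/m+\gamma/n$. Under the name exponential mechanism, the same algorithm is a basic tool of differential privacy [5].

The usual justification for the model is that noisy training converges to it. On a non-convex loss, however, convergence may take exponential time, and no efficient test can confirm that it has happened. A user therefore does not know whether the guarantees apply to the computed output. This raises the question that we answer: *is there an efficient algorithm that reproduces the Gibbs algorithm when annealing mixes, and keeps its guarantees when annealing does not mix?*

Our algorithm does not test for convergence. It tests whether the parameter space splits cleanly into a part that the chain explores quickly and a part that it almost never enters. Unlike convergence, this property can be measured. When it holds, the explored part is nearly the same for neighboring datasets, so the algorithm acts on them as an exact Gibbs algorithm with a common prior.

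We prove the following:

- The *round-trip Gibbs algorithm* has the stability of the exact Gibbs algorithm, including its leading constants, on every bounded loss. Mixing is needed only for accuracy. The number of oracle calls is linear in the relaxation time that the user budgets for and does not otherwise depend on the dimension (Theorem 1).
- It satisfies distribution-free generalization bounds at the Gibbs rates in supervised learning and in meta learning, with joint or alternate training (Theorem 3).
- Two features of Theorem 1, the dependence of the cost on $\delta$ and the use of the cooling path, are explained by lower bounds for all algorithms that access the data through the empirical risk (Theorem 4).

## II. Preliminaries

Let $\pi$ be a prior on a standard Borel space $\mathcal W$, and let $q$ be a $\pi$-reversible Markov kernel. Neither depends on the data. Examples include resampling one coordinate under a product prior and an Ornstein–Uhlenbeck step under a Gaussian prior.

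An *energy* is a measurable $L:\mathcal W\to[0,1]$, typically an empirical risk. Its Gibbs distributions are
$$G_t(dx)=\frac{e^{-tL(x)}\pi(dx)}{V_t},\qquad V_t=\int e^{-tL}\,d\pi .$$
We call $L$ *$\Lambda$-mixing up to $t$* if, for all $t'\in[0,t]$, the Metropolis chain for $G_{t'}$ with proposal $q$ has spectral gap at least $1/\Lambda$. That is, for all bounded $f$,
$$\operatorname{Var}_{G_{t'}}f\le\frac{\Lambda}{2V_{t'}}\iint (f(x)-f(y))^2\min\{e^{-t'L(x)},e^{-t'L(y)}\}\,\pi(dx)q(x,dy).\tag{1}$$

For a function $h\ge0$, write $\langle f_1,f_2\rangle_h=\int f_1f_2h\,d\pi$, with norm $\|\cdot\|_h$. Total variation distance is denoted by $\mathrm{TV}$. The letters $c,C$ denote positive absolute constants. We use two elementary facts.

**(F1)** If $P'\propto e^{\phi}P$ with $|\phi|\le b$, then $P'\le e^{2b}P$ and $\mathrm{TV}(P,P')\le b/2$. For the second claim, note that along $P_\theta\propto e^{\theta\phi}P$ the derivative of $P_\theta(E)$ is $\operatorname{Cov}_{P_\theta}(1_E,\phi)$.

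**(F2)** For nonzero, non-negative $g,g'\in L^2(\mu)$, the distributions proportional to $g^2\mu$ and $g'^2\mu$ are within $\|g-g'\|/\|g\|$ in TV. Indeed, by Cauchy–Schwarz their distance is at most the sine of the angle between $g$ and $g'$.

## III. Background and Related Work

**Gibbs Algorithm and Generalization Error:** Bounds of order $\gamma/n$ for an exact sample appear in [3], [4], and exact characterizations by symmetrized KL information appear in [1], [2]. For Langevin dynamics, the bound of [6] depends on a spectral gap, and the $1/n$ bound of [7] grows with training time. The time-uniform $1/n$ bound of [8] is exponential in $\gamma$. Harel et al. [9] need no mixing and obtain the rate $\sqrt{\gamma/n}$, up to a logarithm. The works [6]–[9] analyze given dynamics, whereas we design the algorithm.

**Privacy of Markov Chain Samplers:** The privacy of the exponential mechanism has been transferred to samplers with known convergence guarantees [10]–[14]. Without such guarantees, available analyses pay for the length of the run [15] or impose conditions on the drift [14]. Ganesh and Talwar [11] point out that an unconverged Metropolis chain can fail to be private. Neel, Roth and Wu [16] formulated the goal of keeping privacy when a heuristic fails, and achieved it for optimization heuristics that certify their own success. Convergence of a Markov chain is computationally hard to certify [17].

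**Tools From Other Work:** Sampling from a mixture of temperatures and regenerating at the hottest one are classical ideas [18], [19]. So is the use of round trips to tune a sampler [22]. We estimate weights level by level as in [21], and bound the gap of the mixture as in [20]. Testing a stability condition privately follows Dwork and Lei [23]. Identity (8) is the ground state representation; see, e.g., [24]. The lower bounds adapt staircase functions [25] and trees with perturbed conductances [26]. To our knowledge, the use of the statistic $\rho$ as a stability certificate and the resulting guarantees are new.

## IV. Stability of the Round-Trip Gibbs Algorithm

### A. Problem Formulation

An algorithm may sample from $\pi$, sample from $q(x,\cdot)$, and evaluate $L(x)$. Its *cost* is the worst-case number of such calls. Real arithmetic is exact.

Fix $\gamma>0$ and put $J=\lceil\gamma\rceil$. Two energies are *$\varepsilon$-neighbors* if $\gamma\|L-L'\|_\infty\le\varepsilon$. Replacing one of $n$ samples gives $\varepsilon=\gamma/n$. By (F1), the exact Gibbs distributions of neighbors satisfy
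$$G'_\gamma(E)\le e^{2\varepsilon}G_\gamma(E),\qquad \mathrm{TV}(G_\gamma,G'_\gamma)\le\varepsilon/2 .\tag{2}$$
Our main result recovers (2) for an efficient algorithm. Its proof is in Appendix B.

**Theorem 1.** *Let $\Lambda\ge1$, $0<\varepsilon\le1/20$ and $0<\delta\le\eta\le1$, and let $\alpha>0$ satisfy $(2+\alpha)\varepsilon\le1$. The output law $P_L$ of the algorithm in Section IV-C has the following properties.*

1) *(Stability.) For all $\varepsilon$-neighbors $L,L'$ and all measurable $E$,*
$$P_{L'}(E)\le e^{(2+\alpha)\varepsilon}P_L(E)+\delta,\qquad \mathrm{TV}(P_L,P_{L'})\le(1+\alpha)\frac\varepsilon2+\delta .$$

2) *(Accuracy.) If $L$ is $\Lambda$-mixing up to $\gamma$, then $\mathrm{TV}(P_L,G_\gamma)\le\eta$. If $L$ is $\Lambda$-mixing up to some $t\le\gamma$, then $\mathbb E_{P_L}L\le\mathbb E_{G_t}L+\eta$.*

3) *(Cost.) The cost is at most $\Lambda\varepsilon^{-2}(2J/\delta)^{C(1+1/\alpha)}$. For $\alpha=48\log(20J/\delta)$, it is at most $C\Lambda J^{10}\varepsilon^{-2}\eta^{-4}\log(2J/\delta)$.*

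Parts 1) and 3) make no assumption on the energy beyond its range. The parameter $\Lambda$ is a budget, and choosing it too small can harm only accuracy. Even then, the expected training loss is within $\eta$ of that of every Gibbs distribution up to which $L$ is $\Lambda$-mixing, or lower.

### B. Characterization of a Round Trip

A *weight* is a bounded measurable function $h\ge1$. Given a weight and $s\in(0,1)$, consider the following walk. At a point $x$, it takes one of three kinds of step, with probabilities in the ratio $1:1:s$.

- *Move:* draw $y\sim q(x,\cdot)$ and go to $y$ with probability $\min\{1,h(y)/h(x)\}$.
- *Exit attempt:* terminate with probability $1/h(x)$, and otherwise stay.
- *Mark:* record $x$ and stay.

A *trial* starts from $\pi$ and ends at an exit or at the second mark. It is *empty* if it has no mark, a *round trip* if it has exactly one, and *stranded* if it has two.

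Let $g(x)$ be the probability that the walk from $x$ exits before making a mark, and define
$$\rho=\int g(1-g)\,h\,d\pi .$$
A small $\rho$ means that $g$ is close to the indicator of a set, which we think of as the accessible region. The next theorem, proved in Appendix A, shows that $\rho$ is observable and controls how much this region can change.

**Theorem 2.** *A trial is a round trip with its marked point in $E$ with probability $s\int_Eg^2h\,d\pi$. It is stranded with probability $s\rho$. If $h'$ is another weight with $|\log h'-\log h|\le\Delta$, and $g',\rho'$ are defined from $h'$ with the same $s$, then*

1) $\|g'-g\|_h\le e^{\Delta}(e^{\Delta}-1)\sqrt\rho$;

2) $|\log\rho'-\log\rho|\le5\Delta$;

3) $\big\|g\cdot\big((g'/g)^{1/(2\Delta)}-1\big)\big\|_h^2\le11\rho$, *provided that $0<\Delta\le1/4$.*

These bounds involve neither a spectral gap nor the total mass $\int h\,d\pi$. That mass can be exponentially large and concentrated in regions that no trial visits.

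### C. The Algorithm

Let $\gamma_j=j\gamma/J$, and set
$$\delta_0=\frac{\delta}{20},\qquad \lambda=4\log\frac J{\delta_0},\qquad R=4+\frac{64\lambda}{\alpha},$$
$$\rho_+=\min\Big\{\Big(\frac{\eta}{1000J}\Big)^2,\ \frac{\delta_0}{10}\sinh^2\frac{\alpha}{96}\Big\},\qquad \rho_-=e^{-R-1}\rho_+,$$
$$s=\frac{\rho_-}{16\Lambda J^3},\qquad N=\Big\lceil\frac{100\log(4J/\delta_0)}{s\rho_-\varepsilon^2}\Big\rceil .$$

**Cooling.** Start with $\hat V_0=1$. Stage $j=0,\dots,J-1$ uses the functions
$$f_j=\frac{e^{-\gamma_jL}}{\hat V_j},\qquad h_j=\sum_{i\le j}f_i,\qquad k_j=\frac{e^{-\gamma_{j+1}L}}{\hat V_j}.$$

1. Run $N$ trials with weight $h_j$. *Keep* a round trip marked at $x$ with probability $k_j(x)/h_j(x)$.
2. Let $\hat\rho_j$ and $\hat p_j$ be the numbers of stranded and kept trials, respectively, divided by $sN$.
3. Set $\chi_j=\min\{1,\ \max_{i\le j}R^{-1}\log(1+\hat\rho_i/\rho_-)\}$.
4. If $\chi_j=1$, set all later $\chi_i$ to $1$ and stop cooling. Otherwise set $\hat V_{j+1}=\hat V_j\max\{\hat p_j,1/4\}$.

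**Selection.** Put $\chi_J=1$. Choose $j\in\{0,\dots,J-1\}$ with probability
$$a_j\propto e^{-\lambda S_j},\qquad S_j=\max\{\chi_j,\,1-\chi_{j+1}\}.$$

**Output.** If $\chi_j<1$, run up to $N$ fresh trials as in stage $j$, and return the marked point of the first kept trial. Return a fresh sample from $\pi$ if $\chi_j=1$, if no trial is kept, or as soon as the whole run exceeds $500J^3N$ steps.

### D. Example: A Hidden Well

Let $\pi$ be uniform on a circle of length one, and let $q(x,\cdot)=\pi$. Let $L=0$ on a randomly placed arc of length $e^{-\gamma/2}$, and $L=1$ elsewhere. For large $\gamma$, the distribution $G_\gamma$ concentrates on the arc.

An algorithm with $T$ evaluations sees the arc with probability at most $Te^{-\gamma/2}$. Otherwise it behaves as it does on the constant energy, which is $1$-mixing. Hence no efficient test can certify closeness to $G_\gamma$. Our algorithm returns essentially the Gibbs distribution restricted to the complement of the arc. This is far from $G_\gamma$, but it is just as stable.

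## V. Distribution-free Upper Bounds

We use the meta learning model of [1], with a loss in $[0,1]$. Training tasks $M_1,\dots,M_m$ and a test task $M_0$ are i.i.d., and $D_i$ consists of $n$ i.i.d. samples from $M_i$. For a meta parameter $u$ and a task parameter $w$, let $L_E(u,w,D)$ and $L_P(u,w,M)$ be the empirical and population risks.

A meta-learner produces $U$ from $D_1,\dots,D_m$, and a base-learner produces $W_i$ from $(U,D_i)$. The expected meta generalization error is
$$\overline{\mathrm{gen}}=\mathbb E\,L_P(U,W_0,M_0)-\frac1m\sum_{i=1}^m\mathbb E\,L_E(U,W_i,D_i).$$
The following consequence of Theorem 1 is proved in Appendix C.

**Theorem 3.** *Fix $\alpha\in(0,1]$. In each use of the round-trip Gibbs algorithm below, assume $\varepsilon\le1/20$ and take $\delta\le\alpha\varepsilon/2$.*

1) *Run it on the empirical risk of $n$ i.i.d. samples, with $\varepsilon=\gamma/n$. Its expected generalization error is at most $(\frac12+\alpha)\gamma/n$ in absolute value, and it is $((2+\alpha)\gamma/n,\delta)$-differentially private.*

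2) *Run it jointly over $(u,w_1,\dots,w_m)$ on the energy $\frac1m\sum_iL_E(u,w_i,D_i)$, with $\varepsilon=\gamma/(mn)$. Then*
$$\Big|\frac1m\sum_{i=1}^m\mathbb E\big[L_P(U,W_i,M_i)-L_E(U,W_i,D_i)\big]\Big|\le\Big(\frac12+\alpha\Big)\frac{\gamma}{mn}.\tag{3}$$

3) *As base-learner, run it on $w\mapsto L_E(u,w,D)$, with inverse temperature $\gamma'$ and $\varepsilon=\gamma'/n$. As meta-learner, run it on $u\mapsto\frac1m\sum_i\varphi(u,D_i,\xi_i)$, with $\varepsilon=\gamma/m$. Here $\varphi$ is any score in $[0,1]$, and the $\xi_i$ are independent random seeds. Then*
$$|\overline{\mathrm{gen}}|\le\Big(\frac12+\alpha\Big)\Big(\frac\gamma m+\frac{\gamma'}n\Big).$$
*Moreover, $U$ is $((2+\alpha)\gamma/m,\delta)$-differentially private under replacement of a whole task.*

**Remark 1.** For the exact meta Gibbs algorithm, the gap in (3) is the quantity that the proof of [1, Theorem 1] expresses through symmetrized KL information. The value $\gamma/(2mn)$ is the bound of [1, Theorem 3] with $\sigma_{\rm meta}=1/2$ and $C_{\rm meta}=0$. We claim this rate only for fresh samples from the training tasks. Part 3) treats new tasks and has the rate of [1, Theorem 4].

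**Remark 2.** If $\varphi$ is the training loss of the base-learner, part 3) describes joint training. If $\varphi$ is its loss on a held-out portion of $D_i$, it describes alternate training.

## VI. Lower Bounds

In this section, an algorithm knows $(\mathcal W,\pi,q)$ and has unlimited computation, but evaluates $L$ at most $T\ge2$ times. The proof of the next theorem is in Appendix D.

**Theorem 4.** *For all sufficiently large $\gamma$, each statement below holds for some finite $(\mathcal W,\pi,q)$.*

1) *Suppose that $\mathrm{TV}(P_L,G_\gamma)\le1/5$ whenever $L$ is $C\gamma^2$-mixing up to $\gamma$. Suppose also that $P_{L'}(E)\le e^{A\varepsilon}P_L(E)+\delta$ for all $\varepsilon$-neighbors and all $E$, where $A\ge1$ and $0<\varepsilon\le1$. Then*
$$A\log T\ge c\min\{\gamma,\ \log(\varepsilon/\delta)\}.$$

2) *Suppose that $\mathrm{TV}(P_L,G_\gamma)\le1/4$ whenever the Metropolis chain for $G_\gamma$, started from $\pi$, is within $1/4$ of $G_\gamma$ after $\lceil\gamma\rceil$ steps. If $\log T\le c\gamma/\log\gamma$, then there are energies with*
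$$\gamma\|L-L'\|_\infty\le C\sqrt{\frac{\log\gamma\,\log T}{\gamma}},\qquad\mathrm{TV}(P_L,P_{L'})\ge0.4 .$$

**Remark 3.** By part 1), privacy within a constant factor of (2) requires cost at least a power of $\varepsilon/\delta$, or cost exponential in $\gamma$. In particular, $\delta=0$ is impossible at polynomial cost. When $\log(\varepsilon/\delta)\le\gamma$, a cost polynomial in $\gamma$ forces a factor of order $\log(\varepsilon/\delta)/\log\gamma$. The second regime of Theorem 1 pays a factor of order $\log(\gamma/\delta)$.

**Remark 4.** Part 2) applies to the Metropolis chain itself. Running the chain and hoping that it has converged can therefore be less stable than (2) by a factor of order $\sqrt\gamma/\log\gamma$.

## VII. Conclusion and Future Works

The distribution-free generalization and privacy guarantees of the exact Gibbs algorithm can be attained in polynomial time, without knowing whether any chain has mixed. The output is a nearly exact Gibbs sample whenever the chains along the cooling path mix within the budget.

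The exponents and constants in our cost bound are large, and the algorithm is not yet practical. Reducing them is the main open problem. Another is to allow proposals that depend on the data, such as gradient steps.

## Appendix

### A. Proof of Theorem 2

**Law of a trial.** Let $Q_h$ be the kernel of a move step. It is reversible for $h\pi$, so $\mathcal A=I-Q_h+1/h+s$ is symmetric for $\langle\cdot,\cdot\rangle_h$. Conditioning on the first step gives $\mathcal Ag=1/h$. Also $((2+s)\sup h)^{-1}\le g<1$. Hence $\rho>0$, and all functions below are bounded.

Let $z(x)$ be the probability that the walk from $x$ makes a mark before exiting and that its first mark lies in $E$. The same conditioning gives $\mathcal Az=s1_E$. Therefore
$$\int z\,d\pi=\langle z,\mathcal Ag\rangle_h=s\langle1_E,g\rangle_h .$$
The first mark of a trial thus has sub-probability law $sgh\,\pi$. After a mark at $x$, the walk exits with probability $g(x)$ and marks again with probability $1-g(x)$. This proves the first two claims.

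**Quadratic forms.** Adjoin a point $o$ to $\mathcal W$ and set $g(o)=1$. Let $\mu_h$ be the measure on pairs that equals $\frac12\min\{h(x),h(y)\}\pi(dx)q(x,dy)$ on $\mathcal W^2$ and $\pi(dx)$ on the pairs $(x,o)$. With $\nabla f(x,y)=f(x)-f(y)$, define
$$\mathcal D(f_1,f_2)=\int\nabla f_1\nabla f_2\,d\mu_h,\qquad\mathcal B(f_1,f_2)=\mathcal D(f_1,f_2)+s\langle f_1,f_2\rangle_h .$$
We write $\mathcal D(f)=\mathcal D(f,f)$, and likewise for $\mathcal B$. The equation $\mathcal Ag=1/h$ gives
$$\mathcal B(g,\psi)=0\quad\text{whenever }\psi(o)=0 .\tag{4}$$
Taking $\psi=1-g$ yields
$$\mathcal D(g)=s\rho .\tag{5}$$

**Parts 1) and 2).** Let $v=g'-g$ and $a=e^\Delta(e^\Delta-1)$. The measures $\mu_h$ and $\mu_{h'}$ are within a factor $e^\Delta$ of each other, as are $h$ and $h'$. Using (4) for both weights,
$$e^{-\Delta}\mathcal B(v)\le\mathcal B'(v)=(\mathcal B-\mathcal B')(g,v)\le(e^\Delta-1)\Big(\sqrt{\mathcal D(g)\mathcal D(v)}+s\langle g,|v|\rangle_h\Big).$$
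By (4) with $\psi=|v|$,
$$s\langle g,|v|\rangle_h=-\mathcal D(g,|v|)\le\sqrt{\mathcal D(g)\mathcal D(v)} .$$
Consequently
$$\mathcal B(v)\le2a\sqrt{s\rho\,\mathcal D(v)}\le a^2s\rho+\mathcal D(v).\tag{6}$$
Subtracting $\mathcal D(v)$ proves 1). Since $\mathcal D(v)\le\mathcal B(v)$, the first inequality in (6) also gives
$$\mathcal B(v)\le4a^2s\rho .\tag{7}$$

By (5), (7) and the triangle inequality, $\rho'\le e^\Delta(1+2a)^2\rho$. Apply this to consecutive weights $h^{1-i/k}h'^{\,i/k}$, $i=0,\dots,k$, and let $k\to\infty$. Since $a=\Delta+O(\Delta^2)$, we obtain $\rho'\le e^{5\Delta}\rho$. Exchanging $h$ and $h'$ proves 2).

**Part 3).** Define a seminorm by $[f]^2=\int g(x)g(y)(\nabla f)^2\,d\mu_h$. The pointwise identity
$$\nabla g\,\nabla(gf^2)=(\nabla(gf))^2-g(x)g(y)(\nabla f)^2,$$
together with (4) for $\psi=gf^2$, gives
$$\mathcal B(gf)=[f]^2\quad\text{whenever }f(o)=0 .\tag{8}$$

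Let $r=g'/g$ and $\kappa=1/(2\Delta)\ge2$. Convexity of $\sinh$ on $[0,\infty)$ gives $\sinh((\kappa-1)t)\le(1-1/\kappa)\sinh(\kappa t)$. With $t=\frac12|\nabla\log r|$, this reads
$$\sqrt{r(x)r(y)}\,|\nabla(r^{\kappa-1})|\le(1-2\Delta)\,|\nabla(r^\kappa)| .$$
The function $\psi=g(r^\kappa-r)=g'(r^{\kappa-1}-1)$ vanishes at $o$. Applying (8) for both weights,
$$[r^\kappa-r]^2=\mathcal B(\psi)\le e^\Delta\mathcal B'(\psi)\le e^{2\Delta}(1-2\Delta)^2[r^\kappa]^2\le e^{-2\Delta}[r^\kappa]^2 .$$
By the triangle inequality, $(1-e^{-\Delta})[r^\kappa]\le[r]$. By (8) and (7), $[r]^2=\mathcal B(v)\le4a^2s\rho$. One more use of (8) gives
$$s\|g(r^\kappa-1)\|_h^2\le[r^\kappa]^2\le4e^{4\Delta}s\rho\le11s\rho .\qquad\blacksquare$$

### B. Proof of Theorem 1

Let $g_j,\rho_j$ correspond to $h_j$, and put
$$Y_j=\int g_j^2e^{-\gamma_{j+1}L}d\pi,\qquad p_j=\frac{Y_j}{\hat V_j}=\|g_j\|_{k_j}^2,\qquad\nu_j=\frac{g_j^2e^{-\gamma_{j+1}L}\pi}{Y_j}.$$
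By Theorem 2, a trial of stage $j$ is kept with probability $sp_j$, and its marked point then has law $\nu_j$. The parameters satisfy $\rho_+\le10^{-6}$ and $15\sqrt{\rho_+}\le\alpha/4$.

By construction, $f_j/e\le k_j\le f_j$ and $f_{j+1}\le4f_j$. Hence $h_{j-1}\le h_j\le5h_{j-1}$, and Theorem 2 with $\Delta=\log5$ gives
$$\|g_j-g_{j-1}\|_{h_j}\le20\sqrt{\rho_j},\qquad\rho_j\le5^5\rho_{j-1}.\tag{9}$$

**Step 1: accurate runs.** Ignore the step limit for now. Call a run *accurate* if the following hold at every executed stage:

- $|\log(1+\hat\rho_j/\rho_-)-\log(1+\rho_j/\rho_-)|\le\varepsilon/4$;
- $|\log\hat p_j-\log p_j|\le\varepsilon/4$, provided that $p_j\ge1/3$.

Let $\hat z$ be the average of $N$ independent Bernoulli variables with mean $z$. For $b\ge0$, Bernstein's inequality gives
$$\mathbb P\big(|\hat z-z|>\tfrac\varepsilon5(z+b)\big)\le2e^{-N\varepsilon^2(z+b)/100}.$$
Apply this conditionally on the earlier stages, with $b=s\rho_-$ for the first condition and $b=0$ for the second. A run is then accurate with probability at least $1-\delta_0$.

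Call stage $j$ *certified* if $\chi_j<1$. In an accurate run, every certified stage satisfies
$$\rho_j\le\rho_+,\qquad p_j\ge\tfrac13,\qquad|\log\hat V_{j+1}-\log Y_j|\le\varepsilon/4 .\tag{10}$$
The first claim follows from the definition of $\rho_-$. The third follows from the second, which forces $\hat p_j\ge1/4$.

We prove the second by induction. Since $g_0=1/(1+s)$, it holds for $j=0$. For $j\ge1$, we have $\|g_{j-1}\|_{f_j}^2=Y_{j-1}/\hat V_j\ge e^{-\varepsilon/4}$. By (9), $\|g_j\|_{f_j}\ge0.99-0.02$. Thus $p_j\ge0.97^2/e>1/3$.

Next, $\rho_0\le s\le\rho_-$ implies $\chi_0\le1/4$. The sequence $\chi_j$ is nondecreasing and ends at $\chi_J=1$, so some index has $S_j\le1/2$. Therefore
$$\sum_{j:\,S_j\ge3/4}a_j\le Je^{-\lambda/4}=\delta_0 .\tag{11}$$

**Step 2: the step limit.** Suppose that all stages before $j\ge1$ were accurate and certified. Then $\rho_j<1/300$ by (9), and
$$\|g_j\|_{h_j}\le\|g_{j-1}\|_{h_{j-1}}+\|g_{j-1}\|_{f_j}+20\sqrt{\rho_j}\le\|g_{j-1}\|_{h_{j-1}}+3 .$$
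So $\|g_j\|_{h_j}\le3J-2$, and a trial is nonempty with probability $s(\rho_j+\|g_j\|_{h_j}^2)\le9J^2s$. The same bound holds at stage $0$.

There are at most $2JN$ trials, each with at most two marks. By Chernoff's bound, the probability that the run is accurate and has more than $72J^3Ns$ marks is at most $e^{-Ns}\le\delta_0$. Each step is independently a mark with probability at least $s/3$. Hence $500J^3N$ steps contain more than $72J^3Ns$ marks, except with probability at most $e^{-Ns}\le\delta_0$. Finally, at a certified stage the output phase keeps no trial with probability at most $(1-s/3)^N\le\delta_0$.

Given an accurate cooling run, call $\sum_ja_j\nu_j$ its *ideal law*, with $\nu_j$ replaced by $\pi$ at uncertified stages. Let $\bar P_L$ be the average of the ideal law, conditional on accuracy. The four failure probabilities above give
$$\mathrm{TV}(P_L,\bar P_L)\le4\delta_0 .\tag{12}$$

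The cost is $O(J^3N)=O(\Lambda J^6\varepsilon^{-2}\rho_-^{-2}\log(2J/\delta))$, where
$$\rho_-^{-1}=e^5(J/\delta_0)^{256/\alpha}\rho_+^{-1}.$$
This gives the first bound in part 3). If $\alpha=48\log(J/\delta_0)$, then $\delta_0\sinh^2(\alpha/96)\ge1/5$. Hence $\rho_-^{-1}=O(J^2/\eta^2)$, which gives the second bound.

**Step 3: the weights are stable.** Fix any two accurate runs on $\varepsilon$-neighbors $L$ and $L'$. We claim that, if all stages before $j$ are certified in both runs, then
$$|\log\hat V_i-\log\hat V_i'|\le2\varepsilon\ \ (i\le j),\qquad\text{and hence}\qquad|\log h_j-\log h_j'|\le3\varepsilon .\tag{13}$$
This holds for $j=0$. Assume it for $j$, and let stage $j$ be certified in both runs. By Theorem 2 and (10),
$$\|g_j'-g_j\|_{k_j}\le4\varepsilon\sqrt{\rho_+}\le7\varepsilon\sqrt{\rho_+}\,\|g_j\|_{k_j}.\tag{14}$$
In the definition of $Y_j$, replace first $g_j$ by $g'_j$ and then $L$ by $L'$. This gives
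$$|\log Y_j-\log Y_j'|\le\varepsilon(1+15\sqrt{\rho_+}).\tag{15}$$
With (10), we get $|\log\hat V_{j+1}-\log\hat V'_{j+1}|\le1.02\varepsilon+\varepsilon/2\le2\varepsilon$, which proves (13). In particular, errors do not accumulate over the stages.

By (13), part 2) of Theorem 2 and accuracy,
$$|\chi_j-\chi_j'|\le16\varepsilon/R<1/4\tag{16}$$
at every stage executed in both runs. If one run stops at stage $i$, both sequences lie in $[1-16\varepsilon/R,1]$ from $i$ onward. So (16) holds for all $j$. Thus $\lambda|S_j-S'_j|\le\alpha\varepsilon/4$, and (F1) gives
$$a_j'\le e^{\alpha\varepsilon/2}a_j,\qquad\mathrm{TV}(a,a')\le\alpha\varepsilon/8 .\tag{17}$$

**Step 4: the output is stable.** Let $S_j'<3/4$. By (16), stage $j$ is certified in both runs. Put $r=g_j'/g_j$. By (15),
$$\frac{d\nu_j'}{d\nu_j}\le r^2e^{2\varepsilon+15\varepsilon\sqrt{\rho_+}} .$$
Outside the set $H=\{r>e^{\alpha\varepsilon/8}\}$, this is at most $e^{(2+\alpha/2)\varepsilon}$.

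On $H$, the quantity $y=r^{1/(6\varepsilon)}$ exceeds $e^{\alpha/48}$, and therefore
$$r^2\le y\le\frac{(y-1)^2}{4\sinh^2(\alpha/96)} .$$
By (10), $\nu_j\le3g_j^2h_j\pi$. Part 3) of Theorem 2 with $\Delta=3\varepsilon$ now gives
$$\nu_j'(H)\le\frac{1.11\cdot3\cdot11\,\rho_+}{4\sinh^2(\alpha/96)}\le\delta_0 .$$
Hence $\nu'_j(E)\le e^{(2+\alpha/2)\varepsilon}\nu_j(E)+\delta_0$ for every $E$. Moreover, (14), (F2) and (F1) give
$$\mathrm{TV}(\nu_j,\nu_j')\le7\varepsilon\sqrt{\rho_+}+\varepsilon/2\le\varepsilon/2+\alpha\varepsilon/8 .$$

Combine these bounds with (11) and (17). They hold for every pair of accurate runs, so we may average over both runs:
$$\bar P_{L'}(E)\le e^{(2+\alpha)\varepsilon}\bar P_L(E)+2\delta_0,\qquad\mathrm{TV}(\bar P_L,\bar P_{L'})\le\frac\varepsilon2+\frac{\alpha\varepsilon}4+\delta_0 .$$
Part 1) follows from (12), since $(2+\alpha)\varepsilon\le1$ and $(6+4e)\delta_0\le\delta$.

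**Step 5: accuracy.** Let $L$ be $\Lambda$-mixing up to $t$. Choose $j_*\le J-1$ with $\gamma_{j_*}\le t\le\gamma_{j_*+1}$, and fix an accurate run. We show by induction that each stage $j\le j_*$ is executed and satisfies
$$\hat V_j/V_{\gamma_j}\in[\tfrac12,2],\qquad\rho_j\le\rho_-,\qquad\|1-g_j\|_{h_j}\le\rho_- .\tag{18}$$

Assume the first claim for all indices up to $j$; it is trivial at index $0$. Let $f(o)=0$ and put $v_i^2=\operatorname{Var}_{G_{\gamma_i}}f$. A minimum of two sums is at least the sum of the termwise minima. So (1) shows that the form $\mathcal D$ of the weight $h_j$ satisfies
$$\mathcal D(f)\ge\frac1{2\Lambda}\Big(\int f^2d\pi+\sum_{i\le j}v_i^2\Big).$$

The density of $G_{\gamma_{i+1}}$ with respect to $G_{\gamma_i}$ lies in an interval $[b,eb]$ with $b\le1$, so its standard deviation is below one. The means of $f$ under these two distributions therefore differ by at most $v_i$. For $i\le j$, it follows that
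$$\|f\|^2_{L^2(G_{\gamma_i})}\le\Big(\Big|\int f\,d\pi\Big|+v_0+\dots+v_i\Big)^2\le4\Lambda J\,\mathcal D(f).$$
Summing over $i$ gives $\|f\|_{h_j}^2\le8\Lambda J^2\mathcal D(f)$.

Take $f=1-g_j$. Using (5) and $\int h_j\,d\pi\le2J$,
$$\rho_j^2\le2J\,\|1-g_j\|_{h_j}^2\le16\Lambda J^3s\,\rho_j=\rho_-\rho_j .$$
This proves the last two claims of (18). It also gives $\chi_j\le1/4$, so stage $j$ is certified. Since $G_{\gamma_{j+1}}\le2e\,h_j\pi$, we have $Y_j/V_{\gamma_{j+1}}\in[(1-3\rho_-)^2,1]$. By (10), the first claim holds for $j+1$, which completes the induction.

Every $j<j_*$ now has $S_j\ge3/4$. By (11), with probability at least $1-\delta_0$ the selected stage is a certified $j\ge j_*$. For such a stage, (9), (10) and (18) give $\|1-g_j\|_{h_{j_*}}\le20J\sqrt{\rho_+}$. Since $G_t\le2e\,h_{j_*}\pi$, (F2) shows that $\tilde G\propto g_j^2G_t$ satisfies
$$\mathrm{TV}(\tilde G,G_t)\le50J\sqrt{\rho_+}\le\eta/20 .$$

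If $t=\gamma$, then $j=J-1$ and $\nu_j=\tilde G$. In general, $\nu_j\propto e^{-(\gamma_{j+1}-t)L}\tilde G$ with $\gamma_{j+1}\ge t$. Such a tilt cannot increase the mean of $L$, because the derivative of the mean along the tilt is minus a variance. Part 2) follows from (12) and $5\delta_0\le\eta/4$. $\blacksquare$

### C. Proof of Theorem 3

We use the replace-one argument of [3], [27]. Let an output $X$ be computed from independent inputs $Z_1,\dots,Z_k$. Let $X^{(i)}$ be the output when $Z_i$ is replaced by an independent copy $Z_i'$. Then $(X^{(i)},Z_i)$ and $(X,Z_i')$ have the same law. If replacing one input changes the output law by at most $b$ in TV, then every $\psi$ with values in $[0,1]$ satisfies
$$|\mathbb E\,\psi(X,Z_i')-\mathbb E\,\psi(X,Z_i)|\le b .\tag{19}$$

By Theorem 1 we may take $b=(\frac12+\alpha)\varepsilon$. This proves the bound in part 1). It also proves part 2), after conditioning on the tasks and treating the $mn$ samples as the inputs.

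For part 3), let $\psi(u,D)$ be the expected training loss of the base-learner. Condition on the seeds and apply (19) with the datasets as inputs. This gives
$$\Big|\mathbb E\,\psi(U,D_0)-\frac1m\sum_{i=1}^m\mathbb E\,\psi(U,D_i)\Big|\le\Big(\frac12+\alpha\Big)\frac\gamma m .$$
Conditionally on $(U,M_0)$, part 1) bounds the difference between the expectations of $L_P(U,W_0,M_0)$ and $\psi(U,D_0)$ by $(\frac12+\alpha)\gamma'/n$. Adding the two bounds proves the claim. The privacy statements are part 1) of Theorem 1. $\blacksquare$

### D. Proof of Theorem 4

**Part 1).** Let $d=\lfloor\gamma/3\rfloor$. Let $\mathcal W$ be the tree of binary strings of length at most $d$, with $\pi(x)\propto4^{-|x|}$. The proposal moves to the parent with probability $1/2$ and to each child with probability $1/8$, when these exist, and otherwise stays. For a leaf $\sigma$, let $l_\sigma(x)$ be the length of the longest common prefix of $x$ and $\sigma$. Set $\gamma L_\sigma=3(d-l_\sigma)$.

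*The energy $L_\sigma$ mixes.* At every temperature, the Gibbs masses of the prefixes of $\sigma$ form a geometric sequence. Each proper prefix carries a side subtree with at most half its own mass. Every subtree off the path to $\sigma$ has at most twice the mass of its root.

The stationary Metropolis flow across an edge is within a constant factor of the mass of either endpoint. So, for each edge, the lighter side of the tree has mass at most $Cd$ times this flow. Expand the variance over pairs of points and apply Cauchy–Schwarz along the paths joining them, which have length at most $2d$. This gives (1) with $\Lambda=O(d^2)$.

At $t=\gamma$, the ratio of the geometric sequence is $e^3/4>5$. Hence $G_\gamma(\sigma)\ge(1+3/8)^{-1}>0.7$, and the algorithm outputs $\sigma$ with probability at least $1/2$.

*A nearby energy hides $\sigma$.* Let $k=\lceil2\log_2(T+1)\rceil$ and $\gamma L'_\sigma=3(d-k\lfloor l_\sigma/k\rfloor)$. Fix the algorithm's randomness, and count its output as query $T+1$. Suppose that it outputs $\sigma$ on $L'_\sigma$.

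For each $i\le d/k$, record the index of the first query that agrees with $\sigma$ on the first $ik$ bits. These indices determine all the answers, by induction on the queries, and so they determine the output. At most $(T+1)^{d/k}\le2^{d/2}$ leaves can therefore be output correctly. Averaging over the randomness, some $\sigma$ has $P_{L'_\sigma}(\sigma)\le2^{-d/2}$.

Linear interpolation joins $L_\sigma$ to $L'_\sigma$ in at most $4k/\varepsilon$ steps between $\varepsilon$-neighbors. Iterating the privacy inequality gives
$$\tfrac12\le e^{4Ak}\big(2^{-d/2}+4k\delta/\varepsilon\big).$$
Since $16k\le e^{3Ak}$, we obtain $7Ak\ge\min\{\frac d2\log2,\log(\varepsilon/\delta)\}$, which proves part 1).

**Part 2).** Take the binary tree of depth $d=\lfloor\gamma/(5\log\gamma)\rfloor$, and subdivide each edge by a *gate*. A gate leading to depth $k$ has two edges, each of conductance $4^{-k}$. Add a loop of conductance $400$ at the root. Let $q$ be the resulting random walk and $\pi$ its stationary law. The root has mass above $0.99$, and all leaves have equal mass, at least $4^{-d}/404$.

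Let $\theta=\sqrt{50\log(100(T+1))/d}$, which is at most $1$ if $c$ is small enough. For a leaf $\sigma$, let $p_\sigma$ be the law of a leaf whose bits independently agree with $\sigma$ with probability
$$1/(1+e^{-\theta})\ge\tfrac12+\tfrac\theta5 .$$
Let $B_\sigma$ be the set of leaves that agree with $\sigma$ in at least $(\frac12+\frac\theta{10})d$ bits. By Hoeffding's inequality, $p_\sigma(B_\sigma)\ge0.99$. Likewise, a fixed leaf lies in $B_{\sigma'}$ with probability at most $1/(100(T+1))$ when $\sigma'$ is uniform.

Define $\gamma L_\sigma$ as follows:

- at a leaf $x\in B_\sigma$, it equals $-\log p_\sigma(x)$, which is at most $2d$;
- at any other original node of depth $k$, it equals $\gamma-1-2k\log\gamma$, which is at least $\gamma/2$;
- at a gate, it equals its value at the parent, plus $\theta$ if the bit chosen there differs from the corresponding bit of $\sigma$.

*The chain converges on $L_\sigma$.* The unnormalized Gibbs mass of $B_\sigma$ is at least $0.99\cdot4^{-d}/404$, and that of its complement is at most $e^{-\gamma/2}$. So $G_\gamma(B_\sigma)=1-o(1)$ and $\mathrm{TV}(G_\gamma,p_\sigma)\le0.01+o(1)$.

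The Metropolis chain accepts a move from an original node toward the root with probability at most $\gamma^{-2}$. With probability $1-o(1)$, no such move occurs in $\lceil\gamma\rceil$ steps. Consider the chain with these moves suppressed. From a gate it moves to either neighbor with probability $1/2$. From an internal node, it enters the two gates with probabilities in the ratio $1:e^{-\theta}$. Started at the root, it therefore reaches a leaf with law $p_\sigma$ in expected time $O(d)=o(\gamma)$.

The hypothesis of part 2) thus applies to $L_\sigma$, and the algorithm outputs a point of $B_\sigma$ with probability at least $0.74$.

*Two wells.* Draw $\sigma,\sigma'$ independently and uniformly. Let $L_{\sigma,\sigma'}$ equal $\min\{L_\sigma,L_{\sigma'}\}$ on the leaves and $L_\sigma$ elsewhere. It differs from $L_\sigma$ only on $B_{\sigma'}$. The run on $L_\sigma$ queries or outputs a point of $B_{\sigma'}$ with probability at most $0.01$.

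So, on $L_{\sigma,\sigma'}$, the output lies in $B_\sigma\setminus B_{\sigma'}$ with probability at least $0.73$, on average over the pair. By symmetry, on $L_{\sigma',\sigma}$ it lies in this set with average probability at most $0.27$. For some pair, the two output laws are at TV distance at least $0.46$. The two energies differ only at the gates, so $\gamma\|L_{\sigma,\sigma'}-L_{\sigma',\sigma}\|_\infty\le\theta$. $\blacksquare$
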